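# How much of the activation map must be kept: sharp cache sizes for Gaussian token-separable data with small margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-attention adapters such as InCA can be trained on the stored activations of a frozen network. They provably beat average pooling when one of $T$ tokens in dimension $d$ carries the label, but they read $T$ times as much data. We determine how much storage is necessary when the cache is written before the task is known.

We use a Gaussian version of InCA's token-separable model with margin $c$, and write $L=\log(1+T/(c^2d))$. For margins between the thresholds of attention and pooling, near-perfect accuracy takes
$$(1+o(1))\,\frac{Td}{2}\log\frac{1}{1-2L/(c^2d)}$$
nats per example. With a fraction $\alpha\le1$ of this budget, the optimal error tends to $(1-\alpha)/2$. We also find sharp thresholds for labelling all $n$ examples of a dataset correctly.

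The lower bounds hold for every encoder and every adapter. They are attained by two-query cross-attention on merged and quantized tokens. All results are asymptotic and assume a small margin: $c^2L\to0$ and, for datasets, $c^2\log n\to0$.

## 1 Introduction

A large frozen network can serve many downstream tasks, and its activations need only be computed once. Dukler et al. [1] exploit this with InCA, which attaches a small cross-attention adapter to an intermediate activation map. Their two-stage training stores the maps and then fits adapters without running the network again. The price is storage. A linear probe reads one pooled vector, whereas cross-attention reads every token.

The theorem in Appendix D of [1] explains what the extra tokens buy. Suppose one token of each example has margin $c$ along a task direction and the others are Gaussian noise. Cross-attention separates $n$ examples with probability $1-\delta$ once $c^2d\ge32\log(2nT/\delta)$. A linear classifier on the average token fails with constant probability whenever $c^2d=O(T)$.

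The full map and its average are only two of the possible summaries. Others include class tokens, the outputs of further frozen layers, merged tokens and quantized maps. Could one of them keep the accuracy of attention at a cost near that of pooling? We answer this for Gaussian tokens, a small margin, and a random task direction unknown to the cache. In that setting we prove the following.

- **The trade-off between storage and error.** Between the two margin thresholds, the optimal error falls linearly with cache size and vanishes at an explicit size. This size is at least $TL/c^2$. It exceeds the $T/c^2$ scale known from distributed correlation testing by an unbounded factor.
- **Sharp thresholds for a dataset.** We find the cost of labelling $n$ examples without error. If $c$ takes the value required in [1], with $T\to\infty$ and $T\le n\le d^{O(1)}$, the cost is $\frac12\log_2\frac87\approx0.096$ bits per entry of the activation map. Compression then saves only a constant factor over fixed-precision storage.
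- **The transition from pooling to attention.** When $c^2d$ is of order $T\log n$, an optimal cache spends its first half bit per coordinate on the average token and everything further on merged tokens.

Sec. 2 reviews earlier work and Sec. 3 gives the model and construction. The theorems are stated in Sec. 4 and interpreted in Sec. 5, and Sec. 6 discusses their limits. The Appendix contains the proofs.

## 2 Related works

**Attention versus pooling.** Advantages of attention on tasks with few informative tokens are proved in [1, 2, 3, 4]. Barnfield, Cui and Lu [4] show, in a related model, that attention succeeds at signal strength just above $\sqrt{2\log T}$, while pooled and vectorized linear classifiers need order $\sqrt T$. These lower bounds concern particular architectures. Ours cover every summary of a given size. The loss of local information in task-independent image vectors is documented empirically in [5].

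**Compressing attention.** Lower bounds for attention coresets and key-value caches [6, 7] use designed lookup instances and require approximation of the attention output. Here the tokens are independent Gaussians, and only one label has to be recovered. Our construction borrows from token merging [8], from the summed memory vectors of similarity search [9], and from random spherical quantization.

**Distributed correlation testing.** The closest work is that of Sahasranand and Tyagi [10]; see also [11]. In our notation, they test whether one party's vector is correlated with another party's $T$ vectors, and $d$ may be arbitrarily large. Their one-way cost at error $\varepsilon$ is $\Theta(Tc^{-2}\log(1/\varepsilon))$, with sharp constants for $T=1$. Their scheme also sends the index of a correlated codeword. We treat the sign of the correlation with $d$ limited. This produces the additional logarithm, and we obtain sharp constants for growing $T$. Distance-sensitive Bloom filters pose a related storage problem, but the lower bounds of [12] assume that there are no false negatives.

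**Proof techniques.** Decomposing a measure into approximate Gaussian shifts through the Föllmer drift [13] is an idea of Eldan [14] and of Eldan, Lehec and Shenfeld [15]. Our choice of a conditioning time resembles correlation rounding [16]. Truncated second moments are standard in signal detection [17]. The exponent we reach is the reliability function of orthogonal signals in white noise [18], and the allocation in Theorem 3 is a form of reverse water-filling [19]. The new step is to show that an arbitrary cache obeys these classical laws, with an effective alphabet of about $T/(c^2d)$ signals.

## 3 Method

Logarithms are natural and sizes are in nats unless stated otherwise. Write $\gamma=N(0,I_d)$.

**Definition 1 (Gaussian token-separable data).** Draw a task $w\sim\gamma$. Given $w$, examples $(\mathbf x,y)$ are independent and generated as follows. The label $y\in\{\pm1\}$ and a position $J\in[T]$ are uniform, and $\mathbf x=(x^1,\dots,x^T)$ has
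$$x^J=yc\,w+\sqrt{1-c^2}\,z,\qquad z\sim\gamma,\qquad x^j\sim\gamma\quad(j\ne J),$$
with all these draws independent.

Dividing the tokens by $\sqrt d$ gives the noise distribution of [1]. The separating token then has margin $c\|w\|/\sqrt d+N(0,(1-c^2)/d)$ along $w/\|w\|$. In our theorems this is typically $(1+o(1))c$. In Theorems 2 and 3, where $c^2d>4\log n$, it exceeds $c/4$ on all $n$ examples with probability tending to one. We give the separating token the same length distribution as the others, since otherwise its length could identify it.

**Definition 2 (Cache and adapter).** A *cache of size $B$* is a measurable function $M=\phi(\mathbf x)$ with at most $e^B$ values. An *adapter* is any measurable function $f(M,w)\in\{\pm1\}$. Let $\operatorname{err}(B)$ be the infimum of $\mathbb P(f(M,w)\ne y)$ over both.

The adapter knows the task exactly, so lower bounds also apply to adapters trained on any number of other examples.

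**Parameters.** Define
$$s^2=\frac{c^2d}{T},\qquad L=\log\Big(1+\frac1{s^2}\Big),\qquad R(K)=\frac{Td}{2}\log\frac1{1-2K/(c^2d)}.$$
Here $s$ is the signal-to-noise ratio of average pooling. We have $R(K)\ge TK/c^2$, with asymptotic equality when $K=o(c^2d)$.

All parameters vary along a sequence. We call $K$ *admissible* if
$$K\to\infty,\qquad c^2K\to0,\qquad \limsup\frac{2K}{c^2d}<1.$$
The second condition is the small-margin assumption. The third keeps $R(K)$ away from its singularity.

**The merged cache.** To *quantize $v$ at level $r\in(0,1)$*, draw $\lceil d^2(1-r)^{-d/2}\rceil$ uniform unit vectors and store the index of the one most correlated with $v$. Each quantizer has its own independent codebook, fixed before the data are seen.

Choose $K_1,K_2\ge0$ and put
$$K=K_1+K_2,\qquad \rho=\frac{2K_2}{c^2d},\qquad g=\max\{1,\lfloor1/(\rho K)\rfloor\}.$$

1. Quantize $v_0=T^{-1/2}\sum_jx^j$ at level $2K_1/s^2$, obtaining $u_0$.
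2. Split the tokens into $m=\lceil T/g\rceil$ groups of size at most $g$. Let $v_j$ be the sum of group $j$ divided by the square root of its size. Quantize $v_j$ at level $g\rho$, obtaining $u_j$.
3. Read the cache as the tokens $\tilde x^j=\sqrt{K_1/K}\,u_0+\sqrt{K_2/K}\,u_j$ for $j\in[m]$.

If $K_1=0$, skip step 1. If $K_2=0$, keep only the token $u_0$.

**The adapter.** We average two cross-attention outputs, with queries $q_\pm=\pm\log(2T)\,w$, and apply a linear head:
$$f(M,w)=\operatorname{sign}\Big\langle w,\ \frac12\sum_{\pm}\sum_j\operatorname{softmax}\big((\langle q_\pm,\tilde x^l\rangle)_l\big)_j\,\tilde x^j\Big\rangle.\tag{1}$$

## 4 Results

The first theorem covers margins at which attention succeeds and average pooling is at chance.

**Theorem 1 (Test error).** Suppose $L$ is admissible and $B/R(L)\to\alpha\in[0,\infty)$. Then
$$\operatorname{err}(B)\to\tfrac12\max\{1-\alpha,0\}.$$

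When $T=O(d)$, the condition $c^2L\to0$ already follows from $L\to\infty$.

For datasets, say that $B^*$ is the *separation threshold* if both of the following hold for every fixed $\eta\in(0,1)$.

- There is a merged cache of size at most $(1+\eta)B^*$ on which adapter (1) labels all $n$ examples correctly with probability tending to $1$.
- For every cache of size at most $(1-\eta)B^*$ and every adapter, that probability tends to $0$.

**Theorem 2 (Attention regime).** Suppose $n\to\infty$ and $s^2=o(\log n)$, and let
$$K_n=\begin{cases}(\sqrt L+\sqrt{\log n})^2,&\log n\le L,\\ 2(L+\log n),&\log n\ge L.\end{cases}$$
If $K_n$ is admissible, the separation threshold is $R(K_n)$.

**Theorem 3 (Transition to pooling).** Suppose $n,T\to\infty$, $c^2\log n\to0$ and $2\log n/s^2\to\kappa\in(0,\infty)$. The separation threshold is $\beta(\kappa)d$, where
$$\beta(\kappa)=\begin{cases}\frac12\log\frac1{1-\kappa},&\kappa\le\frac12,\\[2pt] \frac12\log2+\kappa-\frac12,&\kappa\ge\frac12.\end{cases}$$
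For $\kappa\le\frac12$ it is attained by a linear probe on the quantized average.

## 5 Analysis

**The margin required in [1].** Set $c^2d=32\log(2nT/\delta)$, with $\delta$ fixed, $T\to\infty$ and $T\le n\le d^{O(1)}$. Then $K_n\sim2\log(nT)$ and $2K_n/(c^2d)\to1/8$. Theorem 2 gives a threshold of $\frac12\log_2\frac87$ bits for each of the $Td$ entries. In particular, no task-independent network can reduce the map to $o(T)$ fixed-precision tokens of width $d$ and still permit separation.

**Half a bit for the average.** In Theorem 3, a nat spent on the average initially raises the error exponent twice as much as a nat spent on merged tokens. Its return diminishes, because the average has only $d$ coordinates. The two returns meet at $d/2$ bits. The uncompressed average separates the data for every $\kappa<1$, but our optimal cache starts using attention at $\kappa=1/2$.

**Where the logarithm comes from.** The lower bound has two main steps. First, given any cache, the vector $yw$ is close to a mixture of Gaussians $N(\theta,I)$, and shifts with $\|\theta\|^2=2K$ cost $R(K)$. Second, these shifts are nearly orthogonal, because only about a fraction $s^2$ of $T$ random tokens can align strongly with one direction. The adapter must therefore search among about $e^L$ directions, which requires $K\ge L$ to first order.

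## 6 Discussion

In this model, cross-attention reaches the best accuracy that any adapter can obtain from a given amount of storage.

The results have several limits. They are asymptotic, and our codebooks are not computationally efficient. The positive results are proved for Definition 1, not for adversarial separating tokens. The lower bounds rely on the task being unknown and isotropic, so a cache built for a few known tasks can be much smaller. We make no claim for constant margins.

# Appendix

We use three elementary facts throughout.

First, the tokens of one example are i.i.d. $\gamma$ and independent of $(y,J)$, and
$$yw=cx^J+\sqrt{1-c^2}\,z',\qquad z'\sim\gamma\text{ independent of }(\mathbf x,y,J).\tag{2}$$

Second, if $K$ is admissible, then $c\to0$, $K=o(d)$ and, for small $\eta$,
$$R(K)=\Theta(TK/c^2),\qquad R((1\pm\eta)K)=(1+O(\eta))R(K).\tag{3}$$

Third, for $K\ge L$ define
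$$\mathcal E(K,L)=\min_{0\le\lambda\le1}\big[(1-\lambda)^2K+(\lambda^2K-L)_+\big]=\begin{cases}(\sqrt K-\sqrt L)^2,&K\le4L,\\K/2-L,&K\ge4L.\end{cases}$$
The minimizer is $\lambda=\max\{1/2,\sqrt{L/K}\}$. The function $\mathcal E$ is continuous, homogeneous of degree one and strictly increasing in $K$. It satisfies $\mathcal E(K_n,L)=\log n$.

## A Positive result for the merged cache

**Proposition A.1.** Suppose that $T\to\infty$, that $K=K_1+K_2\ge L$ is admissible, and that $\limsup2K_1/s^2<1$. Suppose also that either $K_2=0$ or $K+s^2=O(K_2)$. Then the merged cache has size
$$\frac d2\log\frac1{1-2K_1/s^2}+(1+o(1))R(K_2)+O(\log d).$$
For some codebooks, adapter (1) has error at most $\exp(L-K_1-K_2/2+o(K))$. If $K_1=0$, the error is at most $\exp(-\mathcal E(K,L)+o(K))$.

*Proof.* **Size.** Assume $K_2>0$, since otherwise the size is immediate. We have $1/(2\rho K)\le g\le\max\{1,1/(\rho K)\}$ and $T\rho=2K_2/s^2$. Therefore
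$$T/g\to\infty,\qquad m\le5K^2e^L,\qquad g\rho d\ge\max\Big\{\rho d,\frac d{2K}\Big\}\ge\frac1c\sqrt{\frac{dK_2}K}\gg\log d.$$
Step 2 thus costs $(1+o(1))\frac{Td}{2g}\log\frac1{1-g\rho}$. Either $g=1$ or $g\rho\le1/K$, so this equals $(1+o(1))R(K_2)$.

**Geometry.** We average over the codebooks and fix the best ones at the end. By symmetry take $y=1$. Condition on $J$, and let $i$ be its group. Write $\hat v_j=v_j/\|v_j\|$ and $t_j=\langle u_j,\hat v_j\rangle$.

Each estimate below fails with probability at most $e^{-CK}$, where $C$ can be made arbitrarily large by enlarging the implied constants. We use $e^{O(K)}$ instances of them, so all hold outside an event of probability $e^{-K}$.

- A quantizer at level $r$ gives $t_j\ge\sqrt r$. Indeed, projecting the corresponding spherical cap onto its base shows that its measure is at least $(1-r)^{d/2}/(2d)$. The codebook misses it with probability at most $e^{-d/2}$.
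- Each of $v_j$ and $x^J$ has norm $\sqrt d+O(\sqrt K)$. If $v'$ is one of these vectors and has coordinatewise correlation $\varrho$ with $v_j$, then $\langle\hat v_j,v'\rangle=\varrho\sqrt d+O(\sqrt K)$.
- Given the tokens and the other codebooks, the component of $u_j$ orthogonal to $v_j$ has a uniform direction. For any $v'$ determined by these data, $\langle u_j,v'\rangle=t_j\langle\hat v_j,v'\rangle+O(\sqrt{K/d})\|v'\|$.

Distinct $v_j,v_l$ have correlation at most $\sqrt{g/T}=o(1)$. Two uses of the last estimate give $\langle u_j,u_l\rangle=o(1)$, uniformly. The correlation of $x^J$ with $v_j$ is $T^{-1/2}$ for $j=0$, at least $g^{-1/2}$ for $j=i$, and zero otherwise.

Now condition on the tokens and codebooks. By (2), the scores $S_j=\langle u_j,w\rangle$ are jointly Gaussian, with variances $1-c^2$ and covariances $o(1)$. Since $c\sqrt K\to0$,
$$\mathbb ES_0\ge\sqrt{2K_1}-o(1),\qquad\mathbb ES_i\ge\sqrt{2K_2}-o(1),\qquad\mathbb ES_j=o(1)\quad(j\ne0,i).$$

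**Errors.** If $K_2=0$, the error is at most $\mathbb P(S_0\le0)\le e^{-K+o(K)}$. Assume $K_2>0$.

A softmax average of $m$ numbers at inverse temperature $b>0$ is at least their maximum minus $(\log m)/b$. Every weighted average is at least their minimum. An error therefore implies
$$\langle\tilde x^i+\tilde x^j,w\rangle\le1\quad\text{for some }j\in[m].\tag{4}$$
For $j=i$, this has probability at most $e^{-K+o(K)}$. For $j\ne i$, the left side has mean at least $\sqrt{2/K}\,(2K_1+K_2)-o(1)$ and variance $2(2K_1+K_2)/K+o(1)$. The probability is then at most $e^{-K_1-K_2/2+o(K)}$. A union bound proves the first error bound, and also the second when $K\ge4L$.

Finally, let $K_1=0$ and $K\le4L$, and put $\lambda=\sqrt{L/K}\in[1/2,1]$. The event $S_i\le\lambda\sqrt{2K}$ has probability at most $e^{-(1-\lambda)^2K+o(K)}$. Outside it, (4) gives some $j\ne i$ with
$$(1-\lambda)S_i+\lambda S_j=\lambda(S_i+S_j)-(2\lambda-1)S_i\le1-(2\lambda-1)\lambda\sqrt{2K}.$$
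Put $V=(1-\lambda)^2+\lambda^2$. The left side has variance $V+o(1)$ and lies at least $V\sqrt{2K}-2$ below its mean. This has probability at most $e^{-VK+o(K)}$. Summing over $m\le e^{\lambda^2K+o(K)}$ values of $j$ completes the proof. ∎

## B Negative result for arbitrary caches

Fix an admissible $K$, a cache of size $B=O(R(K))$, an adapter $f$, and a measurable set of tasks $A\subseteq\mathbb R^d$. We bound from below
$$\operatorname{err}_A=\mathbb P(f(M,w)\ne y,\ w\in A).$$
By (2), $(M,yw)$ is independent of $y$. Hence $\operatorname{err}_A=\mathbb E\,e_M(yw)$, where
$$e_M(v)=\tfrac12\mathbf 1\{v\in A,\ f(M,v)=-1\}+\tfrac12\mathbf 1\{-v\in A,\ f(M,-v)=1\}.$$
Every finite measure $\nu$ that is invariant under $v\mapsto-v$ satisfies
$$\int e_M\,d\nu=\tfrac12\nu(A).\tag{5}$$
Write $\ell_a(z)=e^{\langle a,z\rangle-\|a\|^2/2}$ for the density of $N(a,I)$ relative to $\gamma$. Then $\int\ell_a\ell_{a'}\,d\gamma=e^{\langle a,a'\rangle}$.

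### B.1 A cache acts as a mixture of Gaussian shifts

**Lemma B.1.** On an extended probability space there are random vectors $\xi,\theta$ such that $(M,\xi)$ has the law of $(M,yw)$ and the following hold.

(a) $\xi=\xi_0+\tau Z$, where $\tau=1-o(1)$ is deterministic and $Z\sim\gamma$ is independent of $(M,\theta,\xi_0)$.

(b) The expected total variation distance between $\operatorname{Law}(\xi\mid M,\theta)$ and $N(\theta,I)$ tends to zero.

(c) $\mathbb P(\|\theta\|^2>2K)\le B/R(K)+o(1)$.

(d) There are i.i.d. vectors $G=(G^1,\dots,G^T)$ of law $\gamma$ and a number $c_1=(1+o(1))c$ such that $\theta=c_1\mathbb E[G^J\mid M,\theta]$. There is also a variable $Y$ with $I(G;Y)\le B$ such that $Y$ determines $M$, the pair $(Y,J)$ determines $\theta$, and $J$ is independent of $(G,Y)$.

*Proof.* Using independent Brownian bridges, extend each token to a standard Brownian motion $(X^j_u)_{0\le u\le1}$ with $X^j_1=x^j$. Put $X=X^J$ and $\mathcal F_u=\sigma(M,X_{[0,u]})$. For $u<1$ define
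$$G_u^j=\frac{X_1^j-X_u^j}{\sqrt{1-u}},\qquad\mu_u=\mathbb E[G_u^J\mid\mathcal F_u],\qquad D_u=\frac{\mu_u}{\sqrt{1-u}}.$$
Given the tokens and $J$, the bridge drift $(X_1-X_u)/(1-u)$ is a martingale. Taking conditional expectations shows that $D_u$ is an $\mathcal F_u$-martingale.

**Information per token.** Let $\nu_u=\operatorname{Law}(G_u^J\mid\mathcal F_u)$. The vector $G^J_u$ has law $\gamma$ and is independent of $X_{[0,u]}$, and $M$ depends on the path $X$ only through $x^J$. Independence of the tokens then gives
$$\mathbb E\,\mathrm{KL}(\nu_u\|\gamma)=I(G_u^J;M\mid X_{[0,u]})\le I(x^J;M)\le\frac1T\sum_jI(x^j;M)\le\frac BT.\tag{6}$$
Let $V_u=\int\|z\|^2d\nu_u$. For $0\le r<1$, nonnegativity of $\mathrm{KL}(\nu_u\|N(\mu_u,(1-r)I))$ gives
$$\mathrm{KL}(\nu_u\|\gamma)\ge\frac d2\log\frac1{1-r}+\frac{\|\mu_u\|^2-rV_u}{2(1-r)}.\tag{7}$$
Taking $r=0$ shows that $\mathbb E\|D_u\|^2\le4B/T$ for $u\le1/2$.

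**Choosing a time.** Let $N=\lceil\sqrt K/c\rceil$, so that $Nc^2\to0$ and $K/N\to0$. Martingale increments are orthogonal, so some $t\in\{0,c^2,\dots,(N-1)c^2\}$ satisfies
$$\mathbb E\|D_{t+c^2}-D_t\|^2\le\frac{4B}{TN}.$$
Define
$$\xi=\frac{X_{t+c^2}-X_t}{c},\qquad\theta=cD_t.$$
Given $(\mathbf x,J)$, the vector $\xi$ has law $N(cx^J,(1-c^2)I)$, whatever the value of $t$. This agrees with (2).

If we also condition on $X_{[0,t]}$, then $\xi$ is Gaussian with covariance $(1-c^2/(1-t))I$. This proves (a).

For (d), take $G^j=G_t^j$, $c_1=c/\sqrt{1-t}$ and $Y=(M,X^1_{[0,t]},\dots,X^T_{[0,t]})$. These initial paths are independent of $G$, so $I(G;Y)\le H(M)\le B$.

**Proof of (b).** For a value $k$ of $M$ with positive probability, let $p_u(k,v)=\mathbb P(M=k\mid X_u=v)$. This is the convolution of $p_1(k,\cdot)$ with $N(0,(1-u)I)$, so it is smooth and positive for $u<1$. Differentiating the Gaussian kernel gives $\nabla\log p_u(M,X_u)=D_u$.

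By Bayes' rule, the law of $\xi$ given $\mathcal F_t$ has density $p_{t+c^2}(M,X_t+cz)/p_t(M,X_t)$ relative to $\gamma(dz)$. The Gaussian logarithmic Sobolev inequality [20] states that $\mathrm{KL}(\nu\|\nu')\le\frac12\int\|\nabla\log(d\nu/d\nu')\|^2d\nu$ for $\nu'=N(\theta,I)$. Therefore
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\xi\mid\mathcal F_t)\,\|\,N(\theta,I)\big)\le\frac{c^2}2\,\mathbb E\|D_{t+c^2}-D_t\|^2=O(K/N)\to0.$$
Pinsker's inequality and convexity give (b).

**Proof of (c).** Put $r=2(1-t)K/(c^2d)$. The event $\|\theta\|^2>2K$ is the event $\|\mu_t\|^2>rd$. Apply (7) on this event, and use (6) and $\mathbb E|V_t-d|\le\sqrt{2d}$:
$$\mathbb P(\|\theta\|^2>2K)\cdot\frac d2\log\frac1{1-r}\le\frac BT+\frac{r\sqrt{2d}}{2(1-r)}.$$
The probability is thus at most $B/R((1-t)K)+\sqrt{2/d}/(1-r)$. Now use (3) and $t\to0$. ∎

### B.2 The shifts are nearly orthogonal

Draw $\theta'$ from $\operatorname{Law}(\theta\mid M)$, independently of everything else given $M$. Call a vector *light* if its squared norm is at most $2K$, and put $q=\mathbb P(\theta\text{ light}\mid M)$. Let $\mathcal N$ denote a standard normal scalar and $C$ an absolute constant.

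**Lemma B.2.** For every convex Lipschitz function $\psi:\mathbb R\to[0,\infty)$,
$$\big\|\mathbf 1_{\theta'\text{ light}}\,\psi(\langle\theta,\theta'\rangle)\big\|_{L^2}\le\sup_{0\le u\le2c\sqrt K}\|\psi(u\mathcal N)\|_{L^2}+C\operatorname{Lip}(\psi)\,s\sqrt{K(1+L)}.\tag{8}$$
Moreover, for $0\le\omega\le2$ and $\Lambda\ge1$, the function
$$H(z)=\mathbb E\big[\mathbf 1_{\theta\text{ light}}\min\{\ell_{\omega\theta}(z),\Lambda\}\mid M\big]$$
satisfies
$$\mathbb E\int H^2d\gamma\le\mathbb Eq^2+2\zeta+\zeta^2,\qquad\zeta=o(1)+Cs\sqrt{\Lambda K(1+L)}.\tag{9}$$

*Proof.* Put $\sigma=2c\sqrt K$ and $F(a)=\big(\frac1T\sum_j\psi(\langle a,G^j\rangle)^2\big)^{1/2}$. The function $\psi^2$ is convex, and $\|c_1\theta'\|\le\sigma$ for light $\theta'$. By Lemma B.1(d) and Jensen's inequality, the left side of (8) is at most $\|\sup_{\|a\|\le\sigma}F(a)\|_{L^2}$.

Take a net of this ball with mesh $\sigma\sqrt{d/(d+T)}$ and at most $(3\sqrt{1+T/d})^d$ points. We have
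$$|F(a)-F(a')|\le\operatorname{Lip}(\psi)\|a-a'\|\,\|G\|_{\rm op}/\sqrt T,$$
and $\mathbb E\|G\|_{\rm op}^2\le C(d+T)$ [21]. Passing to the net therefore costs at most $C\operatorname{Lip}(\psi)\sigma\sqrt{d/T}$ in $L^2$.

As a function of $G$, each $F(a)$ has Lipschitz constant at most $b=\operatorname{Lip}(\psi)\sigma/\sqrt T$. Gaussian concentration gives $\mathbb P(F(a)>\mathbb EF(a)+bu)\le e^{-u^2/2}$. After a union bound over the net,
$$\Big\|\sup_{\|a\|\le\sigma}F(a)\Big\|_{L^2}\le\sup_{\|a\|\le\sigma}\mathbb EF(a)+C\operatorname{Lip}(\psi)\,\sigma\sqrt{\frac dT\log\Big(3+\frac Td\Big)}.$$
Now $\mathbb EF(a)\le\|\psi(\|a\|\mathcal N)\|_{L^2}$, $\sigma\sqrt{d/T}=2s\sqrt K$ and $T/d\le1/s^2$. This proves (8).

For (9), note that
$$\int\min\{\ell_a,\Lambda\}\min\{\ell_{a'},\Lambda\}\,d\gamma\le\min\{e^{\langle a,a'\rangle},\Lambda\}.$$
Take $\psi(u)=\int_0^{(\omega^2u/2)_+}\min\{e^v,\sqrt\Lambda\}\,dv$. It is convex and $2\sqrt\Lambda$-Lipschitz, and
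$$\min\{e^{\omega^2u},\Lambda\}\le(1+\psi(u))^2,\qquad\psi(u)\le e^{2|u|}-1.$$
Hence $\mathbb E\int H^2d\gamma\le\mathbb E[\mathbf 1_{\theta,\theta'\text{ light}}(1+\psi(\langle\theta,\theta'\rangle))^2]$. Expand the square and apply (8), whose first term is $o(1)$ because $c\sqrt K\to0$. ∎

### B.3 Moving to a symmetric law

For $\lambda\in[0,1]$ put
$$a=-(1-\lambda)\theta/\tau,\qquad a'=-\lambda\theta'/\tau.$$

**Lemma B.3.** Let $\mathcal G$ be an event determined by $(\theta,\theta')$, invariant under their exchange, on which both are light. Then
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e_M(\xi)\,\ell_{a+a'}(Z)\big]=\tfrac12\gamma(A)\,\mathbb P(\mathcal G)+o(1).$$

*Proof.* By Lemma B.1(a), the left side equals $\mathbb E[\mathbf 1_{\mathcal G}e_M(\xi+\tau a+\tau a')]$. Put $\vartheta=\theta+\tau a+\tau a'=\lambda(\theta-\theta')$. By Lemma B.1(b), this expectation is $\mathbb E\int e_M\,d\nu_M+o(1)$, where $\nu_M$ has density $\mathbb E[\mathbf 1_{\mathcal G}\ell_\vartheta\mid M]$ relative to $\gamma$.

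Exchanging $\theta$ and $\theta'$ shows that $\nu_M$ is symmetric. By (5),
$$\mathbb E\int e_M\,d\nu_M=\tfrac12\int_A\bar H\,d\gamma,\qquad\bar H=\mathbb E[\mathbf 1_{\mathcal G}\ell_\vartheta].$$
Under $\gamma$, the function $\bar H$ has mean $\mathbb P(\mathcal G)$. It remains to show that its variance vanishes. With tildes denoting an independent copy, the variance is
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\tilde{\mathcal G}}(e^{\langle\vartheta,\tilde\vartheta\rangle}-1)\big]\le\sup_{\|v\|^2\le8K}\mathbb Ee^{2|\langle\theta,v\rangle|}-1\le\mathbb Ee^{2c_1\sqrt{8K}|\mathcal N|}-1\to0.$$
The first inequality uses $e^{\langle\vartheta,v\rangle}\le\frac12(e^{2|\langle\theta,v\rangle|}+e^{2|\langle\theta',v\rangle|})$. The second is Jensen's inequality with Lemma B.1(d). ∎

### B.4 Lower bounds on the error

**Proposition B.4.** Let $K$ be admissible and $B\le\alpha R(K)$ for a fixed $\alpha<1$.

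(i) If $K\le(1-\eta)L$ for a fixed $\eta>0$, then $\operatorname{err}_A\ge\frac12(1-\alpha)\gamma(A)-o(1)$.

(ii) If $K\ge L$, $s^2=o(K)$ and $\liminf\gamma(A)>0$, then $\operatorname{err}_A\ge\exp(-\mathcal E(K,L)-o(K))$.

*Proof of (i).* Take $\omega=1$ and $\Lambda=e^{K+K^{2/3}}$ in Lemma B.2. Here $L\to\infty$, so $s^2\sim e^{-L}$ and $\zeta\to0$.

Under $N(\theta,I)$, the variable $\log\ell_\theta$ has mean $\|\theta\|^2/2$ and variance $\|\theta\|^2$. Chebyshev's inequality gives $\int H\,d\gamma\ge(1-2K^{-1/3})q$. Together with (9), this yields $\mathbb E\int(H-q)^2d\gamma\to0$. By Lemma B.1(b) and (5),
$$\operatorname{err}_A\ge\mathbb E\int e_MH\,d\gamma-o(1)=\tfrac12\gamma(A)\,\mathbb Eq-o(1).$$
Finally, $\mathbb Eq\ge1-\alpha-o(1)$ by Lemma B.1(c).

*Proof of (ii).* Apply (8) with $\psi(u)=|u|$. Since $s^2L\le1$ and $s^2=o(K)$, its right side is $o(K)$. We can therefore choose $\Delta=o(K)$, with $\Delta/\sqrt K\to\infty$, so that
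$$\mathcal G=\{\theta,\theta'\text{ light},\ |\langle\theta,\theta'\rangle|\le\Delta\}$$
has probability at least $\mathbb Eq^2-o(1)\ge(1-\alpha)^2-o(1)$.

Let $\lambda$ be the minimizer in the definition of $\mathcal E(K,L)$, and put
$$\Lambda_1=e^{(1-\lambda)^2K/\tau^2+2\Delta},\qquad\Lambda=e^{\lambda^2K/\tau^2+2\Delta}.$$
On $\mathcal G$ we have $|\langle a,a'\rangle|\le\Delta$, and hence $\ell_{a+a'}\le e^\Delta\ell_a\ell_{a'}$.

Under $N(a+a',I)$, the variable $\log\ell_a$ has mean at most $\log\Lambda_1-\Delta$ and variance $O(K)$. The same holds for $\log\ell_{a'}$ with $\Lambda$ in place of $\Lambda_1$. Under this law, $\ell_a\le\Lambda_1$ and $\ell_{a'}\le\Lambda$ therefore hold with probability $1-o(1)$, uniformly on $\mathcal G$. Lemma B.3 now gives a constant $p>0$ such that, eventually,
$$p\le e^\Delta\,\mathbb E\big[e_M(\xi)\min\{\ell_a(Z),\Lambda_1\}\,\tilde H(Z)\big],\tag{10}$$
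where $\tilde H(z)=\mathbb E[\mathbf 1_{\mathcal G}\min\{\ell_{a'}(z),\Lambda\}\mid M,\theta]$.

Let $H$ be as in Lemma B.2, with $\omega=\lambda/\tau$. The identity $\ell_{a'}(z+a)=e^{\langle a,a'\rangle}\ell_{a'}(z)$ gives $\tilde H(z+a)\le e^\Delta H(-z)$. Hence
$$\mathbb E\big[\min\{\ell_a(Z),\Lambda_1\}^2\tilde H(Z)^2\big]\le\Lambda_1\,\mathbb E\int\tilde H(z+a)^2\,\gamma(dz)\le\Lambda_1e^{2\Delta}(1+\zeta)^2.$$
Apply Cauchy–Schwarz to (10), using $e_M^2\le e_M$:
$$p^2\le e^{4\Delta}\Lambda_1(1+\zeta)^2\operatorname{err}_A.$$
Since $s^2=(1+s^2)e^{-L}\le Ke^{-L}$ and $L\le K$, we have $(1+\zeta)^2\le\exp((\lambda^2K-L)_++o(K))$. This proves (ii). ∎

## C Proofs of the theorems

**Proof of Theorem 1.** Note that $T>2L/s^2\to\infty$.

For the upper bound, the case $\alpha=0$ is trivial. Otherwise fix $0<\alpha'<\min\{\alpha,1\}$. Apply Proposition A.1 to the first $\lceil\alpha'T\rceil$ tokens, with $K_1=0$ and $K_2=(1+\eta)L$. For small fixed $\eta$, the cache fits within $B$ by (3). If $J$ is among these tokens, the error tends to zero. If it is not, $(M,w)$ is independent of $y$. The error therefore tends to $(1-\alpha')/2$. Now let $\alpha'\uparrow\min\{\alpha,1\}$.

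For the lower bound, assume $\alpha<1$. Apply Proposition B.4(i) with $A=\mathbb R^d$ and $K=(1-\eta)L$, use (3), and let $\eta\downarrow0$. ∎

**From test error to datasets.** A test error of $o(1/n)$ gives separation by a union bound.

Conversely, let $\varepsilon(w)$ be the error conditional on the task. Suppose that the separation probability $\mathbb E(1-\varepsilon(w))^n$ is at least $2\delta>0$ along a subsequence. Then the set $A=\{w:\varepsilon(w)\le\log(1/\delta)/n\}$ satisfies
$$\gamma(A)\ge\delta,\qquad\operatorname{err}_A=O(1/n).\tag{11}$$
In both remaining lower bounds it suffices to contradict (11).

**Proof of Theorem 2.** We have $K_n\ge\max\{L,2\log n\}$ and $T>2K_n/s^2\to\infty$. By passing to subsequences, assume $L/K_n\to l\in[0,1]$. Then $\log n/K_n\to\mathcal E(1,l)$.

For the upper bound, use Proposition A.1 with $K_1=0$ and $K_2=(1+\eta')K_n$. For small fixed $\eta'$, the size is at most $(1+\eta)R(K_n)$. The error is $o(1/n)$, because $\mathcal E(1+\eta',l)>\mathcal E(1,l)$.

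For the lower bound, let $B\le(1-\eta)R(K_n)$ and $K=(1-\eta')K_n$. For small fixed $\eta'$, (3) gives $B\le(1-\eta/2)R(K)$.

- If $l=1$, Proposition B.4(i) bounds $\operatorname{err}_A$ below by a positive constant.
- If $l<1$, also take $\eta'<1-l$. Proposition B.4(ii) and $\mathcal E(1-\eta',l)<\mathcal E(1,l)$ give $n\operatorname{err}_A\to\infty$.

Both cases contradict (11). ∎

**Proof of Theorem 3.** The function $\beta$ is continuous and strictly increasing, and differentiation shows that
$$\beta(\kappa)=\min\Big\{\tfrac12\log\tfrac1{1-r}+b:\ 0\le r<1,\ b\ge0,\ r+b\ge\kappa\Big\}.\tag{12}$$
The minimum is attained at $r=\min\{\kappa,1/2\}$. Under the hypotheses, $L\to0$ and every fixed positive multiple of $\log n$ is admissible.

*Upper bound.* Choose $r,b$ with $r+b>\kappa$ and $\frac12\log\frac1{1-r}+b<(1+\eta)\beta(\kappa)$. If $\kappa\le1/2$, we can take $b=0$. Use Proposition A.1 with $K_1=rs^2/2$ and $K_2=bs^2$. Since $R(K_2)=(b+o(1))d$, the cache fits the budget. Its error is at most $n^{-(r+b)/\kappa+o(1)}=o(1/n)$.

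*Lower bound.* Write $(1-\eta)\beta(\kappa)=\beta(\kappa')$, so that $\kappa'<\kappa$, and let $B\le\beta(\kappa')d$. Fix $\kappa''\in(\kappa',\kappa)$. Apply Lemma B.1 with $K=C_0\log n$, where the constant $C_0$ is chosen below.

An orthogonal change of coordinates splits $G$ into $G_0=T^{-1/2}\sum_jG^j$ and an independent standard Gaussian vector $G_\perp$. Put $I_0=I(G_0;Y)$ and $I_\perp=I(G_\perp;Y)$. Independence gives $I_0+I_\perp\le I(G;Y)\le B$.

Let hats denote conditional expectation given $Y$. The Gaussian rate-distortion bound [19] states that a standard Gaussian $U\in\mathbb R^k$ satisfies $\mathbb E\|\hat U\|^2\le k(1-e^{-2I(U;Y)/k})\le2I(U;Y)$. With Lemma B.1(d) and Jensen's inequality, this gives
$$\begin{aligned}
\mathbb E\|\theta+\theta'\|^2&=2\,\mathbb E\|\theta\|^2+2\,\mathbb E\big\|\mathbb E[\theta\mid M]\big\|^2\\
&\le\frac{2c_1^2}{T}\big(2\,\mathbb E\|\hat G_0\|^2+\mathbb E\|\hat G_\perp\|^2\big)\\
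&\le\frac{4c_1^2d}{T}\Big(1-e^{-2I_0/d}+\frac{I_\perp}d\Big)\le(4+o(1))\,s^2\kappa'.
\end{aligned}$$
The last step is (12), with $r=1-e^{-2I_0/d}$ and $b=I_\perp/d$.

Let $\mathcal G$ be the event that $\theta,\theta'$ are light and $\|\theta+\theta'\|^2\le4s^2\kappa''$. Markov's inequality and Lemma B.1(c) give
$$\mathbb P(\mathcal G)\ge1-\kappa'/\kappa''-2B/R(K)-o(1).$$
Since $B/R(K)=O(1/C_0)$, this is bounded away from zero for large $C_0$.

Apply Lemma B.3 with $\lambda=1/2$. On $\mathcal G$ we have $\|a+a'\|^2/2\le\kappa''s^2/(2\tau^2)$. Under $N(a+a',I)$, Chebyshev's inequality therefore gives $\ell_{a+a'}\le\exp(\kappa''s^2/2+o(K))$ with probability $1-o(1)$. Consequently,
$$\tfrac12\gamma(A)\,\mathbb P(\mathcal G)-o(1)\le e^{\kappa''s^2/2+o(K)}\operatorname{err}_A.$$
Thus $\operatorname{err}_A\ge n^{-\kappa''/\kappa-o(1)}$, which contradicts (11). ∎
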